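# Deconvolution Density Estimation between Laplace and Normal Errors: Optimal Rates for Sums of Normal Tempered Stable Errors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We observe $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$. All the variables $X_j,\varepsilon_j$ are independent, the $X_j$ have density $f$, and the $\varepsilon_j$ have density $g$. We want to estimate $f$ when all we know is that $f\in\mathcal F$ and $g\in\mathcal G$, and no further sample is available. Write $\psi_f$ for the Fourier transform of $f$. The minimax MISE (mean integrated squared error) is

$$R_n(\mathcal G)=\inf_{\hat f_n}\ \sup_{g\in\mathcal G}\ \sup_{f\in\mathcal F}E_{f*g}\|\hat f_n-f\|^2_{L_2(\mathbb R)}.$$

Meister (2004) calls $\mathcal F$ and $\mathcal G$ overlapping if $f*g=\tilde f*\tilde g$ for some $f\ne\tilde f$ in $\mathcal F$ and some $g,\tilde g\in\mathcal G$. He shows that overlapping rules out consistent estimation. He then studies the class

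$$\mathcal F=\{f\text{ density}\mid C_1t^{-2}\le|\psi_f(t)|\le C_2t^{-2}\text{ for }|t|\ge T\}.\tag{1.1}$$

We use this class throughout, with known constants $0<C_1<C_2$ and $T\ge1$, and with his condition $T^2\ge3C_2$. For the Laplace density $g_L$ and the standard normal density $g_N$, he proves $R_n(\{g_L,g_N\})\asymp(\ln n)^{-3/2}$. This is also the rate for a known normal error. He attributes the absence of any loss to the fact that there are only two candidates.

We determine how far this result extends when the gap between the two candidates is filled in. They are joined by the normal tempered stable laws (see Barndorff-Nielsen and Shephard (2001)), with Fourier transforms

$$\exp\Big(-a\,\frac{(1+t^2)^s-1}{s}\Big),\qquad a>0,\quad 0\le s\le1.$$

For $s=0$ this means $(1+t^2)^{-a}$. The choices $(a,s)=(1,0)$ and $(1/2,1)$ give $g_L$ and $g_N$. Let $\mathcal G_k$ consist of the convolutions of at most $k$ such laws, where all indices $s$ and intensities $a$ are unknown and the intensities sum to at most a known $M\ge1$. The class $\mathcal G_\infty$ also allows continuous distributions of indices.

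Put $L=\ln\ln n$. We prove the following orders, with constants that do not depend on $k$.

| number of components | order of $R_n(\mathcal G_k)$ |
|---|---|
| $k=1$ | $(\ln n)^{-3/2}$ |
| $2\le k\le\ln L$ | $k^4/L^2$ |
| $\ln L\le k\le L$ | $k(\ln L)^3/L^2$ |
| $L\le k\le\infty$ | $(\ln L)^3/L$ |

So Meister's rate survives on a two-parameter continuum of errors, but a second component reduces it to $(\ln\ln n)^{-2}$. Uniform consistency survives even on the infinite-dimensional class $\mathcal G_\infty$, where the optimal rate is

$$\frac{(\ln\ln\ln n)^3}{\ln\ln n}.$$

A single estimator, which does not use $k$, attains all these rates.

The closest earlier work treats one unknown parameter of a supersmooth error. Butucea and Matias (2005) and Meister (2006) consider an unknown scale and obtain logarithmic rates. Butucea, Matias and Pouet (2008) extend Meister's selection procedure to a stable law of known scale whose index lies on a grid of mesh of order $1/\ln n$. They conjecture that index and scale can be recovered together. Our case $k=1$ achieves the corresponding deconvolution in the tempered family, without a grid.

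Nonparametric error classes have been treated under assumptions of a different kind: compact support of $f$ with $\psi_g$ known near zero (Meister (2007)), an asymmetric signal with a symmetric error (Delaigle and Hall (2016)), or dependent coordinates of a multivariate signal (Gassiat, Le Corff and Lehéricy (2022)). Aït-Sahalia and Jacod (2012) study the separation of several stable indices from high-frequency data. We know of no earlier minimax rates for sums of unknown components in the present model.

In section 2 we define the error classes and state a sharp Markov-type inequality for exponential sums, which is the source of the rates. Section 3 contains the estimator and the upper and lower bounds. All proofs are in section 4.

## 2 The classes $\mathcal G_k$ and an inequality for their exponents

For a finite real signed measure $\nu$ on $[0,1]$, with total variation $\|\nu\|$, define the entire function

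$$\Phi_\nu(z)=\int e_s(z)\,\nu(ds),\qquad e_s(z)=\int_0^z e^{sv}\,dv=\frac{e^{sz}-1}{s}.$$

Put $u(t)=\ln(1+t^2)$. For a positive measure $\mu\ne0$ let

$$\psi_\mu(t)=\exp\big(-\Phi_\mu(u(t))\big).$$

The function $\lambda\mapsto\Phi_\mu(\ln(1+\lambda))$ vanishes at $0$ and tends to infinity. Its derivative is completely monotone and satisfies

$$0\le\frac{d}{d\lambda}\Phi_\mu(\ln(1+\lambda))=\int(1+\lambda)^{s-1}\mu(ds)\le\|\mu\|.\tag{2.1}$$

Hence $\psi_\mu(t)=E\exp(-t^2V)$ for a random variable $V>0$ (Feller (1971), XIII.4). So $\psi_\mu$ is the Fourier transform of a density $g_\mu$, which is a normal variance mixture with variance $2\|\mu\|$.

Let $\mathcal M_\infty$ be the set of positive measures on $[0,1]$ with $0<\|\mu\|\le M$. Let $\mathcal M_k$ be the subset of measures concentrated on at most $k$ points. We define

$$\mathcal G_k=\{g_\mu\mid\mu\in\mathcal M_k\},\qquad 1\le k\le\infty.$$

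In particular, $g_L=g_{\delta_0}$ and $g_N=g_{\delta_1/2}$ belong to $\mathcal G_1$.

Under (1.1), the data determine $\Phi_\mu$ up to a bounded additive error on an interval $[0,\ell]$, where $\ell\approx\ln\ln n$ in the worst case. The MISE, however, depends mainly on the error at small arguments. The link between the two is governed by

$$\rho(k,\ell)=\frac{\min\{k,\ell\}^{1/2}\,\min\{k,\ln\ell\}^{3/2}}{\ell}.$$

**Theorem 1** *Let $1\le k\le\infty$ and $\ell\ge3$. Let $\nu$ be a signed measure on $[0,1]$, concentrated on at most $2k$ points if $k<\infty$. Then, with an absolute constant $C$,*

$$|\Phi_\nu(u)|\le C\rho(k,\ell)\,u\,\max\Big\{\|\nu\|,\ \sup_{[0,\ell]}|\Phi_\nu|\Big\},\qquad0\le u\le\ell.$$

If there is no constraint on $\|\nu\|$, comparison with polynomials gives the Markov order $k^2/\ell$ at the endpoint; see Erdélyi (2016) for inequalities of that kind. Theorem 1 says that the constraint takes effect once $k$ exceeds $\ln\ell$, and that the number of terms stops mattering once $k$ exceeds $\ell$. All three regimes are sharp.

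**Theorem 2** *There are absolute constants $c,\ell_0>0$ with the following property. For $\ell\ge\ell_0$ and $2\le k\le\infty$ there is a signed measure $\nu$, concentrated on finitely many and at most $k-1$ points of $[0,1/8]$, such that*

$$\|\nu\|\le\ell^{-1/4},\qquad0\le\Phi_\nu\le1\ \text{ on }[0,\ell],\qquad\Phi_\nu(u)\ge c\rho(k,\ell)\,u\ \text{ on }[0,\ell^{1/4}].$$

The construction rests on the following polynomials. We write $\|p\|_A$ for the sum of the absolute values of the coefficients of a polynomial $p$. This norm is submultiplicative.

**Lemma 1** *There are absolute constants $c,C>0$ such that, for every odd $m\ge1$, some real polynomial $y$ of degree at most $4m$ satisfies*

$$\|y\|_A\le C,\qquad\|y'\|_A\le C\sqrt m,\qquad0\le y\le1\ \text{ on }[1,e],$$

$$c\sqrt m\,(w-1)\le y(w)\le C\sqrt m\,(w-1)\qquad\text{for }1\le w\le1+c/\sqrt m.$$

The unit disc and the segment $[1,e]$ meet at right angles, and $\sqrt m$ is the Markov factor that Szegő (1925) associates with such a corner. We need control of the coefficients as well, so we construct $y$ explicitly, in the manner of a Faber polynomial.

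## 3 Optimal uniformly robust estimation

In this section, and in the proofs of its results, the constants $c,C,n_0$ depend only on $C_1,C_2,T,M$. We put

$$\hat\psi(t)=\frac1n\sum_{j=1}^ne^{itY_j},\qquad\epsilon=n^{-1/4},\qquad\Lambda=\frac15\ln n,\qquad\omega=\Big(\frac{\Lambda}{1+M}\Big)^{1/2}.$$

We apply Meister's comparison with the Fourier envelopes at many frequencies at once. A measure $\mu$ is *accepted* if, for all integers $j$ with $T^2\le j\le n$,

$$\frac{C_1}{j}\psi_\mu(\sqrt j)-2\epsilon<|\hat\psi(\sqrt j)|<\frac{C_2}{j}\psi_\mu(\sqrt j)+2\epsilon.\tag{3.1}$$

Fix an enumeration of those measures in $\mathcal M_\infty$ that are concentrated on finitely many rational points and have rational weights. Among the accepted ones with the fewest atoms, let $\hat\mu$ be the first. If none is accepted, let $\hat\mu=\delta_0$. This rule is measurable; we make no claim about its computational cost. The density estimator is

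$$\hat f_n(x)=\frac1{2\pi}\int_{-\omega}^{\omega}e^{-itx}\,\frac{\hat\psi(t)}{\psi_{\hat\mu}(t)}\,dt.\tag{3.2}$$

For the true measure $\mu$, define $U$ by $U+\Phi_\mu(U)=\Lambda$. By (2.1), $u+\Phi_\mu(u)\le(1+M)(e^u-1)$, so

$$u(\omega)\le U\le\Lambda.\tag{3.3}$$

**Lemma 2** *Let $f\in\mathcal F$, $\mu\in\mathcal M_k$ and $n\ge n_0$. There is an event $\Omega$ with $P(\Omega^c)\le4n\exp(-\sqrt n/4)$ on which $\hat\mu\in\mathcal M_k$ and*

$$\sup_{[0,U]}|\Phi_{\hat\mu}-\Phi_\mu|\le B:=\ln(2C_2/C_1)+M(T^2+1).$$

For a single component this can be improved considerably.

**Lemma 3** *If $k=1$ and $n\ge n_0$, then on $\Omega$*

$$|\Phi_{\hat\mu}(u)-\Phi_\mu(u)|\le C(e^u/\Lambda)^{7/8},\qquad0\le u\le U.$$

Define

$$r_n(1)=(\ln n)^{-3/2},\qquad r_n(k)=\rho(k,L)^2=\frac{\min\{k,L\}\,\min\{k,\ln L\}^3}{L^2}\quad(2\le k\le\infty).$$

**Theorem 3** *For all $n\ge n_0$ and all $1\le k\le\infty$, the estimator (3.2) satisfies*

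$$\sup_{g\in\mathcal G_k}\sup_{f\in\mathcal F}E_{f*g}\|\hat f_n-f\|^2_{L_2(\mathbb R)}\le C\,r_n(k).$$

Since overlapping excludes consistency, it follows that $\mathcal F$ and $\mathcal G_\infty$ do not overlap, whatever the value of $M$. The next theorem shows that none of these rates can be improved.

**Theorem 4** *For all $n\ge n_0$, all $1\le k\le\infty$ and every estimator $\tilde f_n$,*

$$\sup_{g\in\mathcal G_k}\sup_{f\in\mathcal F}E_{f*g}\|\tilde f_n-f\|^2_{L_2(\mathbb R)}\ge c\,r_n(k).$$

The loss for $k\ge2$ is due entirely to not knowing $g$. Indeed, with $\mu$ in place of $\hat\mu$, the proof of Theorem 3 gives the bound $C(\ln n)^{-3/2}$ for every known $g\in\mathcal G_\infty$. The lower bound also needs very little uncertainty. Both error densities in its proof are convolutions of $g_N$ with a law whose variance tends to zero.

The fixed scale in the term $1+t^2$ is a necessary restriction. Suppose that $1<b^2\le C_2/C_1$. The function

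$$\frac{1+t^2}{1+b^2t^2}=b^{-2}+\frac{1-b^{-2}}{1+b^2t^2}$$

is the Fourier transform of a probability measure $\kappa$, and it takes values in $[C_1/C_2,1]$. The density $f_1$ defined by (4.4) below therefore satisfies $f_1\ne f_1*\kappa\in\mathcal F$. Since $(f_1*\kappa)*g_L=f_1*(\kappa*g_L)$, adding the single Laplace density $\kappa*g_L$ of scale $b$ to any $\mathcal G_k$ produces overlapping.

## 4 Proofs

In the first three proofs all constants are absolute.

**Proof of theorem 1:** Write $D=\Phi_\nu$. By homogeneity we may assume that $\|\nu\|\le1$ and $|D|\le1$ on $[0,\ell]$. Put $K=\min\{k,\ell\}$ and $N=\min\{k,\ln\ell\}$, so that $1\le N\le K$.

*Step 1.* We claim that

$$|D(z)|\le e^{11K}\qquad\text{for }|z|\le\ell/2.\tag{4.1}$$

If $k\ge\ell$, this follows from $|D(z)|\le|z|e^{|z|}\le e^\ell$.

For $k<\ell$ we use the interpolation argument of Turán (1984). Consider $E(z)=\sum_{i=1}^pb_ie^{s_iz}$ with distinct $s_i\ge0$. Fix $|z|\le\ell/2$ and put

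$$h=\frac{\ell}{2p},\qquad w_i=e^{-s_ih}\in(0,1],\qquad\alpha=\frac{\ell-z}{h}.$$

Then $\operatorname{Re}\alpha\ge p$ and $|\alpha|\le3p$. Let $Q(w)=\sum_{j<p}Q_jw^j$ interpolate $w^\alpha$ at $w_1,\dots,w_p$. By the Hermite–Genocchi formula, the divided differences of $w^\alpha$ of order $j<p$ at these nodes have modulus at most

$$\Big|\binom\alpha j\Big|\le\binom{3p+j-1}{j}\le2^{4p}.$$

Newton's form of $Q$ therefore gives $\|Q\|_A\le2^{4p}\sum_{j<p}2^j\le32^p$. Moreover,

$$E(z)=\sum_ib_ie^{s_i\ell}w_i^\alpha=\sum_{j<p}Q_jE(\ell-jh).$$

Hence $|E(z)|\le32^p\sup_{[0,\ell]}|E|$.

If $\nu(\{0\})=0$, then $D$ is such a sum with $p\le2k+1$. Otherwise we move the atom from $0$ to a small $s>0$ and let $s\to0$ in the last inequality. As $32^{2k+1}\le e^{11k}$, (4.1) follows.

*Step 2.* For $\operatorname{Re}z\le0$ we have $|D(z)|\le|z|$. Together with (4.1), this gives $|D|\le\min\{\ell,e^{11K}\}\le e^{11N}$ on the left half of the disc $|z|\le\ell/2$.

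Now consider the part of this disc in the first quadrant. There $\ln|D|\le11N$ on the two bounding radii, and $\ln|D|\le11K$ on the arc. With $\zeta=(2z/\ell)^2$, the harmonic measure of the arc at $z$ is

$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|.$$

The two-constants theorem gives $\ln|D(z)|\le11N+22K|\zeta|$. The same holds in the fourth quadrant by conjugation. Consequently

$$|D(z)|\le e^{33N}\qquad\text{for }|z|\le r:=\frac\ell2\sqrt{N/K}.$$

*Step 3.* Let $S$ be the Taylor polynomial of $D$ at $0$ of degree $d=\lceil48N\rceil$. Cauchy's estimates give $|D-S|\le e^{33N}2^{-d}\le1$ for $|z|\le r/2$. So $|S|\le2$ on $[0,r/2]$, and Markov's inequality gives $|S'|\le8d^2/r$ on this interval.

Both $S$ and $D-S$ vanish at $0$. By the Schwarz lemma, $|D(u)-S(u)|\le2u/r$ on $[0,r/2]$. Thus

$$|D(u)|\le(8d^2+2)\,u/r$$

for $0\le u\le r/2$. For $r/2\le u\le\ell$ the same bound follows from $|D|\le1$. Since $N^2/r=2\rho(k,\ell)$, the theorem is proved. ■

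**Proof of lemma 1:** For bounded $m$ we may take $y=(w-1)/2$, so assume that $m$ is large. As $m$ is odd,

$$W(\xi)=\frac{\sin(m\arcsin\xi)}{m\xi}$$

is a polynomial of degree $m-1$. It satisfies $W(0)=1$ and $|W|\le1$ on $[-1,1]$. Writing it as $\frac{\sin m\phi}{m\phi}\cdot\frac{\phi}{\sin\phi}$ with $\phi=\arcsin\xi$, we see that

$$|W^{(l)}(\xi)|\le\frac{Cm^l}{1+m|\xi|},\qquad|\xi|\le\tfrac12,\quad0\le l\le3.$$

Define

$$\tau(w)=W\Big(\frac{(w-1)^2}{8w}\Big)^2=\sum_{|j|\le2m}a_jw^j.$$

The $a_j$ are real and $a_{-j}=a_j$. For $w\in[1,e]$ the argument of $W$ lies in $[0,1/2]$, so

$$0\le1-\tau(w)\le\min\{1,Cm(w-1)^2\}.\tag{4.2}$$

For $w=e^{i\theta}$ the argument of $W$ is $-\frac12\sin^2(\theta/2)$. So $\sigma(\theta)=\tau(e^{i\theta})$ lies in $[0,1]$, and the chain rule gives

$$|\sigma^{(l)}(\theta)|\le Cm^{l/2}(1+\sqrt m|\theta|)^{l-4},\qquad|\theta|\le\pi,\quad0\le l\le3.$$

By Parseval's identity, $\sum_j(1+j^2/m)^3a_j^2\le Cm^{-1/2}$. Since $\sum_j(1+j^2/m)^{-1}\le C\sqrt m$, the Cauchy–Schwarz inequality yields $\sum_j(1+j^2/m)|a_j|\le C$. Therefore

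$$\sum_{j\ge1}j^l|a_j|\le Cm^{l/2},\qquad l=0,1,2.\tag{4.3}$$

Now put

$$p(w)=\sum_{j\ge1}a_j(w^j-1),\qquad q(w)=\frac{p(w)}{\sqrt m\,(w-1)}=\frac1{\sqrt m}\sum_{j\ge1}a_j(1+w+\dots+w^{j-1}).$$

By (4.3), $\|p\|_A+\|q\|_A\le C$, $\|p'\|_A+\|q'\|_A\le C\sqrt m$ and $\|p''\|_A\le Cm$.

We have $1-\sigma(\theta)=2\sum_{j\ge1}a_j(1-\cos j\theta)$. The integral of $(1-\cos j\theta)/(1-\cos\theta)$ over $[-\pi,\pi]$ equals $2\pi j$. Hence

$$p'(1)=\frac1{4\pi}\int_{-\pi}^\pi\frac{1-\sigma(\theta)}{1-\cos\theta}\,d\theta\ge c\sqrt m,$$

because the integrand is nonnegative and $\sigma\le1/2$ for $C/\sqrt m\le|\theta|\le\pi$.

To control $p$ outside the unit disc we use the identity

$$p(w)=-p(1/w)-(1-\tau(w)).$$

With (4.2) and the bounds on $\|p\|_A$ and $\|p'\|_A$, it gives $|p(w)|\le C\min\{1,\sqrt m(w-1)\}$ on $[1,e]$. So $p$ and $q$ are both bounded by a constant there. Expanding $p(1/w)$ to second order at $1$, the identity also gives

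$$p(w)\ge c\sqrt m\,(w-1)-Cm(w-1)^2,\qquad1\le w\le e.$$

Thus $q$ is bounded below by a positive constant when $\sqrt m(w-1)$ is sufficiently small. For a small absolute constant $c_*>0$, the polynomial

$$y=c_*\,p\,q=c_*\sqrt m\,(w-1)\,q^2$$

has all the stated properties. ■

**Proof of theorem 2:** If $k<32$, take $\nu=\delta_0/\ell$, so that $\Phi_\nu(u)=u/\ell$.

Let $k\ge32$ and $\ell\ge32$, and define $K$ and $N$ as in the proof of Theorem 1. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d\ge1$. With $y$ from Lemma 1, put

$$P=\tfrac12\big(1-\mathsf T_d(1-2y)\big)=\sum_jP_jw^j.$$

Then $\deg P\le4md$ and $P(1)=0$. On $[1,e]$ we have $P=\sin^2(d\arcsin\sqrt y)\in[0,1]$. Since $P'=\mathsf T_d'(1-2y)\,y'$ and $\|\mathsf T_d'\|_A\le d\,3^d$, there is an absolute constant $C_*\ge e$ with

$$\|P'\|_A\le C_*^{\,d}\sqrt m.$$

Put $c_0=\min\{1/32,\,1/(4\ln C_*)\}$. Choose $d=\max\{1,\lfloor c_0N\rfloor\}$, so that $d\le K/32$. Let $m$ be the largest odd integer not exceeding $K/(32d)$. For large $\ell$ these choices give

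$$\deg P\le K/8,\qquad\|P'\|_A\le\ell^{3/4},\qquad d^2\sqrt m\asymp N^{3/2}K^{1/2}=\ell\,\rho(k,\ell).$$

Define

$$\nu=\sum_{j\ge1}\frac j\ell\,P_j\,\delta_{j/\ell}.$$

This measure has at most $K/8\le k-1$ atoms, all in $[0,1/8]$, and $\|\nu\|=\|P'\|_A/\ell\le\ell^{-1/4}$. Since $P(1)=0$,

$$\Phi_\nu(u)=\sum_{j\ge1}P_j(e^{ju/\ell}-1)=P(e^{u/\ell}),$$

which lies in $[0,1]$ for $0\le u\le\ell$.

Finally let $0\le u\le\ell^{1/4}$ and $w=e^{u/\ell}$. Then $u/\ell\le w-1\le2u/\ell$, and

$$d^2\sqrt m\,(w-1)\le C\rho(k,\ell)\,\ell^{1/4}\le C(\ln\ell)^{3/2}\ell^{-1/4}.$$

For large $\ell$, Lemma 1 therefore gives $d^2y(w)\le1$ and $y(w)\ge c\sqrt m\,u/\ell$. The first inequality implies $d\arcsin\sqrt{y(w)}\le\pi/2$. Hence

$$\Phi_\nu(u)\ge\frac4{\pi^2}\,d^2y(w)\ge c\rho(k,\ell)\,u.\qquad■$$

**Proof of lemma 2:** Let $\Omega$ be the event that $|\hat\psi(\sqrt j)-\psi_f(\sqrt j)\psi_\mu(\sqrt j)|\le\epsilon$ for all integers $T^2\le j\le n$. Hoeffding's inequality, applied to real and imaginary parts, gives the bound on $P(\Omega^c)$.

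On $\Omega$ the true $\mu$ is accepted. Condition (3.1) is open in the weak topology, and the enumerated measures belonging to $\mathcal M_k$ are dense in $\mathcal M_k$. So one of them is accepted. Hence $\hat\mu$ is accepted and belongs to $\mathcal M_k$.

Let $j$ be an integer with $T^2\le j\le e^U-1$; note that $j\le n$ by (3.3). On $\Omega$ we have, at the frequency $\sqrt j$,

$$C_1\psi_\mu/j\le C_2\psi_{\hat\mu}/j+3\epsilon,\qquad C_1\psi_{\hat\mu}/j\le C_2\psi_\mu/j+3\epsilon.$$

The definition of $U$ gives $\psi_\mu(\sqrt j)/j\ge e^{-\Lambda}=n^{-1/5}$. Thus $3\epsilon\le C_1\psi_\mu(\sqrt j)/(2j)$ for $n\ge n_0$, and the two inequalities imply

$$\big|(\Phi_{\hat\mu}-\Phi_\mu)(\ln(1+j))\big|\le\ln(2C_2/C_1).$$

By (2.1), the function $\lambda\mapsto(\Phi_{\hat\mu}-\Phi_\mu)(\ln(1+\lambda))$ is $M$-Lipschitz, and it vanishes at $0$. Every $\lambda\in[0,e^U-1]$ is within distance $T^2+1$ of $0$ or of one of these integers $j$. The claim follows. ■

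**Proof of lemma 3:** Write $\mu=a\delta_s$, $\hat\mu=\hat a\delta_{\hat s}$ and $D=\Phi_{\hat\mu}-\Phi_\mu$. If $U\ge\Lambda/2$, then Theorem 1 with $k=1$ and $\ell=U$ gives $|D(u)|\le Cu/\Lambda$, which suffices.

Otherwise $\Phi_\mu(U)\ge\Lambda/2$. Put $H(x)=\ln((e^x-1)/x)$, with $H(0)=0$. For $u>0$ let

$$G(u)=\ln\frac{\Phi_{\hat\mu}(u)}{\Phi_\mu(u)}=\ln\frac{\hat a}a+H(\hat su)-H(su).$$

The function $J(x)=xH'(x)=\frac x2+\frac x2\coth\frac x2-1$ satisfies $J(0)=0$ and $\frac12\le J'\le1$ on $[0,\infty)$. In particular, $H'\le1$. Also, $G'(u)=(J(\hat su)-J(su))/u$ has constant sign, and

$$\tfrac12|\hat s-s|\le|G'(u)|\le|\hat s-s|.$$

Let $h=U/(2+2sU)$. Then $h\le U/2$ and $sh\le1/2$, so $\Phi_\mu(U-h)\ge\frac12e^{-1/2}\Phi_\mu(U)$. Since $|D|\le B$, both $|G(U)|$ and $|G(U-h)|$ are at most $C/\Lambda$ for $n\ge n_0$. It follows that $|\hat s-s|\le C/(\Lambda h)$, and then that

$$|G(u)|\le\frac C\Lambda\Big(1+\frac{U-u}h\Big)\le\frac C\Lambda\big(1+s(U-u)\big),\qquad0<u\le U.$$

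As $U\le\Lambda$, the function $G$ is bounded by a constant.

Put $x=\Phi_\mu(u)/\Phi_\mu(U)$. Because $e^{-su}e_s(u)$ increases in $u$, we have $s(U-u)\le\ln(1/x)$. Therefore

$$|D(u)|=\Phi_\mu(u)\,|e^{G(u)}-1|\le Cx\big(1+\ln(1/x)\big)\le Cx^{7/8}.$$

Finally, $x\le2Me^u/\Lambda$. ■

**Proof of theorem 3:** Let $D=\Phi_{\hat\mu}-\Phi_\mu$. For $|t|\le\omega$, (2.1) gives $1/\psi_{\hat\mu}(t)\le e^{M\omega^2}\le n^{1/5}$. Also $|\psi_f(t)|\le C/(1+t^2)$ for all $t$. So $\|\hat f_n-f\|^2_{L_2(\mathbb R)}\le C\omega n^{2/5}$ always, and the event $\Omega^c$ contributes at most $C/n$ to the risk.

On $\Omega$ we use the decomposition

$$\frac{\hat\psi(t)}{\psi_{\hat\mu}(t)}-\psi_f(t)=\frac{\hat\psi(t)-\psi_f(t)\psi_\mu(t)}{\psi_{\hat\mu}(t)}+\psi_f(t)\big(e^{D(u(t))}-1\big).$$

The numerator of the first term has second moment at most $1/n$. By Lemma 2 and (3.3), $|D(u(t))|\le B$ for $|t|\le\omega$. Parseval's identity now gives

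$$E\|\hat f_n-f\|^2_{L_2(\mathbb R)}\le C\omega^{-3}+C\omega n^{-3/5}+C\,E\Big[1_\Omega\int_0^\omega\frac{D(u(t))^2}{(1+t^2)^2}\,dt\Big].$$

The first two terms are at most $C(\ln n)^{-3/2}\le Cr_n(k)$.

For $k=1$, Lemma 3 bounds the integral by

$$C\Lambda^{-7/4}\int_0^\omega(1+t^2)^{-1/4}\,dt\le C\Lambda^{-3/2}.$$

For $k\ge2$, apply Theorem 1 to $\nu=\hat\mu-\mu$ with $\ell=u(\omega)=L+O(1)$. We have $\|\nu\|\le2M$, and $\rho(k,\ell)\asymp\rho(k,L)$ uniformly in $k$. The integral is therefore at most

$$C\rho(k,L)^2\int_0^\infty\frac{u(t)^2}{(1+t^2)^2}\,dt\le Cr_n(k).\qquad■$$

**Proof of theorem 4:** We use two hypotheses. As in Butucea and Matias (2005), a change of the error is compensated by a change of the signal at all frequencies that the data can resolve. We first treat $k\ge2$.

*Step 1: the base density.* Following Meister (2004), let

$$\varphi(t)=\begin{cases}1-(1-C_2T^{-2})|t|/T,&|t|\le T,\\C_2t^{-2},&|t|>T.\end{cases}\tag{4.4}$$

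Since $T^2\ge3C_2$, this function is convex on $[0,\infty)$. By Pólya's criterion it is the Fourier transform of a density $f_1\in\mathcal F$. Two integrations by parts give

$$f_1(x)=\frac1\pi\int_{(0,\infty)}\frac{1-\cos tx}{x^2}\,d\varphi'(t)\ge\frac{6C_2}{\pi x^2}\int_T^\infty\frac{1-\cos tx}{t^4}\,dt\ge\frac c{1+x^2}.\tag{4.5}$$

For the last step, note that the integral is continuous and positive for $x\ne0$, is asymptotic to $x^2/(2T)$ at $0$, and tends to $T^{-3}/3$ at infinity.

*Step 2: the two hypotheses.* Put

$$\omega_1=2\sqrt{\ln n},\qquad\ell=u(2\omega_1)=L+O(1),\qquad\eta=\min\{1,\ln(C_2/C_1)\}.$$

Take $\nu=\nu^+-\nu^-$ from Theorem 2 and define

$$\mu_0=\tfrac12\delta_1+\eta\nu^-,\qquad\mu_1=\tfrac12\delta_1+\eta\nu^+.$$

For large $n$ both measures have mass at most $1$, and they belong to $\mathcal M_k$. With $\gamma(t)=\Phi_\nu(u(t))$ we have $\psi_{\mu_1}=\psi_{\mu_0}e^{-\eta\gamma}$. Moreover, $0\le\gamma(t)\le1$ for $|t|\le2\omega_1$.

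Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let

$$\beta(t)=\chi(t/\omega_1)\big(e^{-\eta\gamma(t)}-1\big).$$

We show that $\varphi(1+\beta)$ is the Fourier transform of a density $f_0\in\mathcal F$. The bounds in (1.1) hold because $C_1/C_2\le1+\beta\le1$.

Since $\nu$ is concentrated on $[0,1/8]$, differentiation under the integral gives $|\gamma^{(j)}(t)|\le C\|\nu\|(1+|t|)^{1/4-j}$ for $j=0,1,2$. Hence

$$|\beta^{(j)}(t)|\le C\ell^{-1/4}(1+|t|)^{1/4},\qquad j=0,1,2.\tag{4.6}$$

The function $\varphi$ is continuous, and $\varphi'$ can jump only at $0$ and $\pm T$. Away from these points, $\varphi$, $\varphi'$ and $\varphi''$ are $O((1+|t|)^{-2})$. So the $L_1$-norm of $\varphi\beta$ and the total variation of $(\varphi\beta)'$ are both at most $C\ell^{-1/4}$. The inverse Fourier transform $v$ of $\varphi\beta$ is thus real and satisfies

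$$|v(x)|\le\frac{C\ell^{-1/4}}{1+x^2},\qquad\int v=\beta(0)=0.$$

By (4.5), $f_0=f_1+v$ is a density for $n\ge n_0$.

*Step 3: the observations are close.* Let $h_i=f_i*g_{\mu_i}$. The difference

$$\Delta=\psi_{h_0}-\psi_{h_1}=\varphi\,\big((1+\beta)\psi_{\mu_0}-\psi_{\mu_1}\big)$$

is absolutely continuous and vanishes on $[-\omega_1,\omega_1]$. Each $\mu_i$ contains $\frac12\delta_1$, so $\psi_{\mu_i}(t)\le e^{-t^2/2}$. By (2.1), $|\psi_{\mu_i}'(t)|\le2|t|e^{-t^2/2}$. With (4.6) we obtain $|\Delta|+|\Delta'|\le Ce^{-t^2/2}$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|h_0-h_1\|_{L_1}^2\le\pi\int(1+x^2)(h_0-h_1)^2\,dx=\frac12\int\big(|\Delta|^2+|\Delta'|^2\big)\,dt\le Ce^{-\omega_1^2}=Cn^{-4}.$$

The total variation distance between the laws of the two samples is therefore at most $C/n$.

*Step 4: the signals are far apart.* On $[0,1]$ we have $\varphi\ge C_2T^{-2}$. By Theorem 2, we also have $|\beta(t)|\ge\eta\gamma(t)/2\ge c\rho(k,\ell)u(t)$ there. Hence

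$$\|f_0-f_1\|^2_{L_2(\mathbb R)}\ge\frac1{2\pi}\int_0^1\varphi^2\beta^2\,dt\ge c\rho(k,\ell)^2\ge c\,r_n(k).$$

For every estimator, the sum of the two squared losses is at least $\frac12\|f_0-f_1\|^2_{L_2(\mathbb R)}$. Integrating against the minimum of the two sample densities yields

$$\max_{i=0,1}E_{h_i}\|\tilde f_n-f_i\|^2_{L_2(\mathbb R)}\ge\frac14\|f_0-f_1\|^2_{L_2(\mathbb R)}\Big(1-\frac Cn\Big).\tag{4.7}$$

This proves the theorem for $k\ge2$. None of the constants depends on $k$.

For $k=1$ the claim is contained in Theorem 4 of Meister (2004), because $\{g_L,g_N\}\subset\mathcal G_1$. It also follows from the argument above. Take $\mu_0=\mu_1=\frac12\delta_1$ and $\beta(t)=-\frac\eta2\chi_1(t/\omega_1)$, where $\chi_1\not\equiv0$ is smooth and even, takes values in $[0,1]$, and is supported in $1\le|t|\le2$. Then $C_1/C_2\le1+\beta\le1$ and (4.6) still hold, so Steps 2 and 3 apply. Now $\|f_0-f_1\|^2_{L_2(\mathbb R)}\asymp\omega_1^{-3}$, and (4.7) completes the proof. ■

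## References

Aït-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal–Getoor indices of a discretely observed process, *Annals of Statistics*, **40**, 1430-1464.

Barndorff-Nielsen, O.E. and Shephard, N. (2001). Normal modified stable processes, *Theory of Probability and Mathematical Statistics*, **65**.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model, *Bernoulli*, **11**, 309-340.

Butucea, C., Matias, C. and Pouet, C. (2008). Adaptivity in convolution models with partially known noise distribution, *Electronic Journal of Statistics*, **2**, 897-915.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown, *Journal of the Royal Statistical Society B*, **78**, 231-252.

Erdélyi, T. (2016). Inequalities for exponential sums, arXiv:1602.02315.

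Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, Wiley, 2nd ed.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals, *Annals of Statistics*, **50**, 303-323.

Meister, A. (2004). Deconvolution density estimation with a testing procedure for the error distribution, *Stuttgarter Mathematische Berichte*, Preprint 2004/004.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance, *Statistica Sinica*, **16**, 195-211.

Meister, A. (2007). Deconvolving compactly supported densities, *Mathematical Methods of Statistics*, **16**, 63-76.

Szegő, G. (1925). Über einen Satz von A. Markoff, *Mathematische Zeitschrift*, **23**, 45-61.

Turán, P. (1984). *On a New Method of Analysis and Its Applications*, Wiley, New York.
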